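# Removing a Very Strong Link from a Gaussian Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian interference channels with mixed interference and $ab\ge1$, the Han-Kobayashi region with Gaussian input is known to be unaffected by the strong link. The same question is asked here about the capacity region. In every real scalar $K$-user Gaussian interference channel, a cross link is shown to be removable, with no change in the capacity region, once its gain exceeds an explicit threshold determined by the other gains and the powers. The capacity region itself need not be known. In particular, the mixed channel has exactly the capacity region of the one-sided channel whenever $a^2b^2\ge 2(1+a^2+a^2P_1+P_2)$. A three-user example shows that, unlike Carleial's condition, the threshold must depend on the power of a transmitter that neither of the two users concerned can hear. In that example the threshold obtained is tight within a factor of six.

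## I. Introduction

Carleial [1] observed that interference costs nothing when it is strong enough to be decoded first and subtracted. Together with the strong interference results [2], [3], this settled the two-user Gaussian interference channel (GIC) when both cross links are strong. Much less is known when only one of them is. In standard form the channel is

$$
Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2, \tag{1}
$$

with standard Gaussian noises and power constraints $P_1,P_2$. It has mixed interference (MGIC) if $0<|a|\le1\le|b|$, and it is one-sided (ZGIC) if $b=0$.

For the MGIC with $ab\ge1$, Motahari and Khandani [4] showed that the Han-Kobayashi (HK) region with Gaussian input equals that of the ZGIC. Zhao, Zhu and Chen [5] achieved this region by adapting Costa's noiseberg scheme [6]; see also [7]. For $ab=1$, the two channels even have the same capacity region [8]. Does the equality of capacity regions hold for larger $b$? Is there any finite gain beyond which the strong link costs exactly nothing?

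Carleial's argument does not answer this. It uses Gaussian codebooks at constant power, for which only the variance of the noise matters, whereas the optimal inputs of the weak ZGIC are not known. (A solution was announced in [9], but later work [7], [10] treats the problem as open.) Non-Gaussian inputs can beat Gaussian ones on the ZGIC at fixed powers [10], and on the two-sided channel even with power control [11]. The results we know of on very strong links in larger networks, such as [12], [13], also rely on explicit optimal codes. For an arbitrary code, user 1 might place a large power on a few dimensions that user 2 also needs, and no fixed gain would overcome all such codes.

This paper shows that a finite gain suffices, for any number of users. Consider

$$
Y_i=\sum_{k=1}^K h_{ik}X_k+Z_i,\qquad i=1,\dots,K, \tag{2}
$$

with real gains $H=(h_{ik})$, $h_{kk}=1$, standard Gaussian noises, and power constraints $P_k>0$. Let $\mathcal C(H)$ be its capacity region. Define the received powers and the *water levels*

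$$
S_i=1+\sum_k h_{ik}^2P_k,\qquad \nu_k=\max_{i:\,h_{ik}\ne0}\frac{S_i}{h_{ik}^2}. \tag{3}
$$

We prove that if $h_{ij}=0$, inserting a link of gain $b$ from transmitter $j$ to receiver $i$ leaves $\mathcal C(H)$ unchanged whenever

$$
b^2\ \ge\ 2\Big(1+\sum_k h_{ik}^2\nu_k\Big). \tag{4}
$$

The idea comes from the overflow region of the noiseberg scheme [5], [6], where power above a certain level spills into a common message. We show that the same operation can be applied to any code without loss of rate.

Condition (4) involves parts of the network that are remote from the new link, and this cannot be avoided. We give a three-user GIC in which Carleial's condition reads $b^2\ge1+P$, but the link reduces the capacity region whenever $1\le b^2<1+P+P_3$. Here $P_3$ is the power of a transmitter that interferes with nobody.

Section II develops the overflow operation for arbitrary inputs. Section III proves that (4) is sufficient and applies it to the MGIC. Section IV treats the three-user example, and Section V concludes. One lemma is proved in the Appendix.

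## II. Overflow for Arbitrary Inputs

Logarithms are natural and $\gamma(x)=\frac12\log(1+x)$. The letters $Z$ and $G$ denote standard Gaussian vectors independent of everything else. We use two standard facts [14].

* **Converse.** Let $R\in\mathcal C(H)$. By Fano's inequality, along a sequence $n\to\infty$ there are independent, finitely supported, zero-mean inputs $X_k\in\mathbb R^n$ with

$$
\mathbb E|X_k|^2\le nP_k,\qquad I(X_k;Y_k)\ge nR_k-o(n). \tag{5}
$$

* **Achievability.** For fixed $n$, a block of $n$ channel uses may be treated as one letter. Random coding, superposition, coded time sharing and successive decoding then achieve the usual mutual information rates, divided by $n$.

A random vector $W\in\mathbb R^n$ is *$v$-sub-Gaussian* if

$$
\mathbb E\,e^{\langle\theta,W\rangle}\le e^{v|\theta|^2/2}\qquad\text{for all }\theta\in\mathbb R^n.
$$

Such a vector has zero mean, and the parameter $v$ adds over independent summands. For a zero-mean Gaussian vector, the condition says that no direction carries power above $v$.

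For the ZGIC with $0<|a|\le1$, (3) gives

$$
\nu_1=P_1+\frac{1+P_2}{a^2}. \tag{6}
$$

In the notation of [5], this is the supremum of the level $1+P_{1B}/\lambda$ in the subband reserved for user 1. We will show that $\nu_k$ plays the same role for arbitrary codes.

First we split an input into a part below a given level and an overflow $U$. The construction is the optimal test channel of rate-distortion theory, and (7) below is its classical optimality condition [15].

**Lemma 1.** *Let $X\in\mathbb R^n$ be finitely supported and let $\nu>0$. There is a finitely supported $U\in\mathbb R^n$, jointly distributed with $X$, such that $X-U$ is $\nu$-sub-Gaussian given each value of $U$, and*

$$
\mathbb E|X|^2=\mathbb E|U|^2+\mathbb E|X-U|^2,\qquad I(X;U)\le\frac{\mathbb E|U|^2}{2\nu}.
$$

*Proof.* Let $p$ be the law of $X$ and put $\kappa(x,u)=e^{-|x-u|^2/(2\nu)}$. For a finitely supported probability measure $\pi$ on $\mathbb R^n$, let $z(x)=\sum_u\pi(u)\kappa(x,u)$. Choose $\pi$ to maximize $\mathbb E\log z(X)$.

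A maximizer exists. Projecting the atoms of $\pi$ onto the convex hull of the support of $X$ does not decrease $z$ on that support. With the atoms so restricted, the possible vectors $(z(x))_x$ form the convex hull of a compact set of positive vectors in a finite-dimensional space, which is compact.

Differentiating in the direction of a point mass at $y$ gives

$$
\sum_x p(x)\frac{\kappa(x,y)}{z(x)}\le1\qquad\text{for all }y\in\mathbb R^n. \tag{7}
$$

The $\pi$-average of the left side is 1, so equality holds at every atom of $\pi$.

Define $P(u|x)=\pi(u)\kappa(x,u)/z(x)$. Then $U$ has law $\pi$ and $P(x|u)=p(x)\kappa(x,u)/z(x)$. Completing the square and applying (7),

$$
\mathbb E\big[e^{\langle\theta,X-u\rangle}\,\big|\,U=u\big]
=e^{\nu|\theta|^2/2}\sum_xp(x)\frac{\kappa(x,u+\nu\theta)}{z(x)}\le e^{\nu|\theta|^2/2}.
$$

In particular $\mathbb E[X|U]=U$, which gives the power identity. Finally, comparing $\pi$ with the point mass at 0,

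$$
I(X;U)=-\frac{\mathbb E|X-U|^2}{2\nu}-\mathbb E\log z(X)\le\frac{\mathbb E|X|^2-\mathbb E|X-U|^2}{2\nu}. \qquad\blacksquare
$$

Now take inputs as in (5). Apply Lemma 1 to each $X_k$ at level $\nu_k$, independently for different users, and set

$$
V_k=X_k-U_k,\qquad d_k=\tfrac1n\mathbb E|U_k|^2,\qquad Q=(U_1,\dots,U_K).
$$

Note that $d_k\le P_k<\nu_k$. The scheme has two layers.

**Private layer.** User $k$ sends $V_k$, with $Q$ as the time sharing variable. Given $Q$, the $V_k$ are independent. Write $\tilde Y_i=\sum_kh_{ik}V_k+Z_i$. Then

$$
I(V_k;\tilde Y_k|Q)=I(X_k;Y_k|Q)\ge I(X_k;Y_k)-I(X_k;U_k)\ge I(X_k;Y_k)-\frac{nd_k}{2\nu_k}. \tag{8}
$$

**Overflow layer.** User $k$ spends the power it has saved on an independent vector $T_k$ with i.i.d. $N(0,d_k)$ entries. Receiver $i$ now observes $Y_i'=\tilde Y_i+\sum_kh_{ik}T_k$, and $\mathbb E|Y_i'|^2\le nS_i$. If $h_{ik}\neq0$, then

$$
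\mathbb E\Big|T_k-\frac{h_{ik}d_k}{S_i}Y_i'\Big|^2\le nd_k\Big(1-\frac{h_{ik}^2d_k}{S_i}\Big)\le nd_k\Big(1-\frac{d_k}{\nu_k}\Big).
$$

Since $T_k$ is independent of $Q$, the maximum entropy bound gives

$$
\frac1nI(T_k;Y_i'|Q)\ge-\frac12\log\Big(1-\frac{d_k}{\nu_k}\Big)\ge\frac{d_k}{2\nu_k}+\frac{d_k^2}{4\nu_k^2}. \tag{9}
$$

Each receiver decodes and subtracts all overflow layers that it hears, and then decodes its private layer. The rate gained in (9) exceeds the rate lost in (8) unless $d_k=0$. This leads to the following theorem.

**Theorem 1.** *Let $R\in\mathcal C(H)$ and $\epsilon>0$. There exist a block length $n$, a finite time sharing variable $Q$, and finitely supported inputs $V_k\in\mathbb R^n$ with $\mathbb E|V_k|^2\le nP_k$, such that:*

1. *given each value of $Q$, the inputs are independent and $V_k$ is $\nu_k$-sub-Gaussian;*
2. *the corresponding outputs satisfy $I(V_k;\tilde Y_k|Q)\ge n(R_k-\epsilon)$ for all $k$.*

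*Proof.* Since $\mathcal C(H)$ is compact, we may assume that $R$ is Pareto optimal. Apply the scheme to the sequence in (5), and pass to a subsequence along which each $d_k$ has a limit $d_k^*$. By (8), (9) and the closedness of $\mathcal C(H)$, the tuple with entries

$$
R_k+\frac{(d_k^*)^2}{4\nu_k^2}
$$

belongs to $\mathcal C(H)$. Pareto optimality forces $d_k^*=0$ for every $k$. By (8), the private layers alone have the required properties for large $n$. $\blacksquare$

The constants $\nu_k$ depend on neither $n$ nor $\epsilon$. This is what makes an exact result possible at a finite gain.

## III. Removal of a Very Strong Link

To decode the strong interferer we need a worst-case noise bound that holds for every input distribution. With an unspecified constant in place of 2, the next lemma can be deduced from the sub-Gaussian comparison theorem in [16]. The direct proof below refines pairwise bounds of the kind used by Haussler and Opper [17]. Its last step is the shifted composition argument of Altschuler and Chewi [18].

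We also use Talagrand's inequality [19]: if $g$ is a Gaussian density with identity covariance and $m$ is any density, there is a coupling $A\sim g$, $B\sim m$ with $\mathbb E|A-B|^2\le2D(m\|g)$.

**Lemma 2.** *Let $X\in\mathbb R^n$ be finitely supported, and let $W$ be $v$-sub-Gaussian and independent of $X$, with $v>0$. Then*

$$
I(X;X+W)\ \ge\ I\big(X;X+\sqrt{2v}\,G\big).
$$

*Proof.* By scaling, take $v=1$. Let $p$ be the law of $X$. There is a positive function $f$ on the support of $p$ with

$$
f(x)\sum_{x'}p(x')f(x')e^{-|x-x'|^2/8}=1\qquad\text{for all }x. \tag{10}
$$

Indeed, (10) is the stationarity condition for

$$
\frac12\sum_{x,x'}p(x)p(x')f(x)f(x')e^{-|x-x'|^2/8}-\sum_xp(x)\log f(x).
$$

This function has a minimum, because it tends to infinity when any $f(x)$ tends to $0$ or $\infty$. We show that $2\,\mathbb E\log f(X)$ lies between the two mutual informations.

Let $Y=X+W$ and $q(x,y)=f(x)e^{-|y-x|^2/4}$. Comparing the posterior of $X$ with the distribution proportional to $p(x)q(x,Y)$ gives

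$$
I(X;Y)\ge-\mathbb E\log\sum_{x'}p(x')\frac{q(x',Y)}{q(X,Y)}.
$$

Given $X=x$, the mean of the sum is

$$
\sum_{x'}p(x')\frac{f(x')}{f(x)}e^{-|x-x'|^2/4}\,\mathbb E\,e^{-\langle x-x',W\rangle/2}\le\frac1{f(x)^2},
$$

by the sub-Gaussian bound and (10). Jensen's inequality yields $I(X;Y)\ge2\,\mathbb E\log f(X)$.

For the other inequality, let $g_x$ be the Gaussian density with mean $x$ and identity covariance, so that $\int\sqrt{g_xg_{x'}}=e^{-|x-x'|^2/8}$. By (10), both

$$
r=\Big(\sum_xp(x)f(x)\sqrt{g_x}\Big)^2\qquad\text{and}\qquad m_x=f(x)\sqrt{r\,g_x}
$$

are probability densities. They satisfy

$$
D(m_x\|r)+D(m_x\|g_x)=2\log f(x).
$$

Couple $A\sim g_x$ and $B\sim m_x$ by Talagrand's inequality, and let $B'\sim r$. Compare the laws of $(B,A+G)$ and $(B',B'+G)$. Data processing, the chain rule and convexity of divergence give

$$
D(g_x*g_0\,\|\,r*g_0)\le D(m_x\|r)+\tfrac12\mathbb E|A-B|^2\le2\log f(x).
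$$

Here $g_x*g_0$ is the density of $x+\sqrt2G$, and $r*g_0$ does not depend on $x$. Averaging over $x$ therefore gives $I(X;X+\sqrt2G)\le2\,\mathbb E\log f(X)$. $\blacksquare$

**Theorem 2.** *In the GIC (2), suppose that $h_{ij}=0$, and let $H_b$ be obtained from $H$ by replacing this entry with $b$. If $b$ satisfies (4), with the water levels computed from $H$, then*

$$
\mathcal C(H_b)=\mathcal C(H).
$$

*Proof.* For independent inputs, the new link adds to $Y_i$ a term $bX_j$ that is independent of $(X_i,Y_i)$. Hence $I(X_i;Y_i+bX_j)\le I(X_i;Y_i)$. The other outputs are unchanged, so (5) and random coding give $\mathcal C(H_b)\subseteq\mathcal C(H)$.

Conversely, let $R\in\mathcal C(H)$ and use the inputs of Theorem 1 on the channel $H_b$. Receiver $i$ observes $bV_j+\tilde Y_i$. Given $Q$, the vector $\tilde Y_i$ is independent of $V_j$ and is $v$-sub-Gaussian with $v=1+\sum_kh_{ik}^2\nu_k$. Therefore

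$$
\begin{aligned}
I(V_j;bV_j+\tilde Y_i|Q)&\ge I(V_j;bV_j+\sqrt{2v}\,G|Q)\\
&\ge I(V_j;V_j+Z_j|Q)\\
&\ge I(V_j;\tilde Y_j|Q).
\end{aligned}
$$

The first step is Lemma 2, the second uses $b^2\ge2v$, and the third is data processing.

Receiver $i$ can thus decode message $j$ first. After subtracting it, the receiver has $\tilde Y_i$, its output in the channel $H$. Every user $k$ then achieves rate at least $R_k-\epsilon$, and $\epsilon$ is arbitrary. $\blacksquare$

The same proof handles several new links at once, provided they end at distinct receivers and each satisfies (4).

**Corollary 1.** *Let $0<|a|\le1$ and $P_1,P_2>0$. If*

$$
a^2b^2\ \ge\ 2\,(1+a^2+a^2P_1+P_2), \tag{11}
$$

*then the MGIC (1) has the same capacity region as the ZGIC obtained by setting $b=0$.*

*Proof.* Apply Theorem 2 to the ZGIC with $(i,j)=(1,2)$. By (6), the condition $b^2\ge2(1+\nu_1)$ is (11). $\blacksquare$

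Under (11), the equality of Gaussian HK regions in [4], [5] therefore extends to the capacity regions, for either sign of $ab$. The noiseberg region is the capacity region of such an MGIC if and only if it is the capacity region of the associated ZGIC.

## IV. A Three-User GIC Where Carleial's Condition Fails

For two otherwise isolated users, (4) reads $b^2\ge2(2+P_1)$, while the exact threshold is $b^2=1+P_1$ [1], [2]. Thus the factor 2 in (4) cannot be replaced by a constant smaller than 1. One might still hope to replace the water levels $\nu_k$ by the powers $P_k$, perhaps with a larger factor. We show that this is impossible.

Consider the channel

$$
\begin{aligned}
Y_1&=X_1+bX_2+Z_1,\\
Y_2&=X_2+Z_2,\\
Y_3&=\tfrac1{\sqrt2}(X_1+X_2)+X_3+Z_3,
\end{aligned} \tag{12}
$$

with $P_1=P_2=P$, and denote its capacity region by $\mathcal C_b$. Put $L=P+P_3$ and $\beta=P/L$.

We use a two-band scheme. Users 1 and 2 share a fraction $\beta$ of the band, and user 3 has the remainder. Each user then has power $L$ in its subband. For $b=0$ this achieves

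$$
R^*=\big(\beta\gamma(L),\ \beta\gamma(L),\ (1-\beta)\gamma(L)\big).
$$

It also achieves $R^*$ for $b^2\ge1+L$, since receiver 1 can then decode user 2 first. The next theorem says that no code achieves $R^*$ with a strong link of smaller gain.

**Theorem 3.** *For the channel (12) with $P,P_3>0$ and $|b|\ge1$,*

$$
R^*\in\mathcal C_b\quad\Longleftrightarrow\quad b^2\ge1+L.
$$

*Moreover, $\mathcal C_b\subsetneq\mathcal C_0$ for $1\le b^2<1+L$, and $\mathcal C_b=\mathcal C_0$ for $b^2\ge6+4L$.*

The proof shows that every code achieving $R^*$ puts almost all the power of users 1 and 2 in a common subspace of dimension about $\beta n$.

For independent $X_1,X_2\in\mathbb R^n$, let $X_0=(X_1+X_2)/\sqrt2$. Let $\Sigma_k$ be the covariance matrix of $X_k$, and write

$$
F_k=I(X_k;X_k+Z),\qquad m_k(t)=\mathbb E\big|X_k-\mathbb E[X_k\,|\,X_k+\sqrt tZ]\big|^2,\qquad \Gamma(\Sigma)=\tfrac12\log\det(\mathbf I+\Sigma).
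$$

The Shannon-Stam inequality [20], applied to $X_1+Z_1$ and $X_2+Z_2$, states that

$$
\delta:=F_0-\tfrac12(F_1+F_2)\ge0.
$$

We need a stability statement for this inequality. Results such as those in [21] assume log-concavity, which is not available for codes. The following lemma is proved in the Appendix.

**Lemma 3.** *Along a sequence $n\to\infty$, let $X_1,X_2\in\mathbb R^n$ be independent and finitely supported, with $\operatorname{tr}\Sigma_k\le nP$. Suppose that $\delta=o(n)$, and that for some constant $c$ and every fixed $t\ge2$,*

$$
\operatorname{tr}\Sigma_k-m_k(t)\le \frac{cn}{t}+o(n),\qquad k=1,2. \tag{13}
$$

*Then $F_0=\Gamma(\Sigma_0)-o(n)$.*

*Proof of Theorem 3.* For $b=0$ we have $\nu_1=2(1+L)$, so Theorem 2 gives $\mathcal C_b=\mathcal C_0$ for $b^2\ge6+4L$. Its proof also gives $\mathcal C_b\subseteq\mathcal C_0$ for every $b$. It remains to show that $|b|\ge1$ and $R^*\in\mathcal C_b$ imply $b^2\ge1+L$. Take inputs as in (5) for $R^*$.

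*Step 1: the bounds at receiver 3 are tight.* Data processing gives $F_1,F_2\ge n\beta\gamma(L)-o(n)$. Let $I_3=I(X_1,X_2,X_3;Y_3)$, which equals $I(X_3;Y_3)+F_0$. Then

$$
n\gamma(L)-o(n)+\delta\ \le\ I_3\ \le\ \Gamma(\Sigma_0+\Sigma_3)\ \le\ n\gamma(L).
$$

Hence $\delta=o(n)$, and both $I_3$ and $\Gamma(\Sigma_0+\Sigma_3)$ equal $n\gamma(L)-o(n)$. Since $I(X_3;Y_3)\ge nR_3^*-o(n)$, we also get $F_0=n\beta\gamma(L)+o(n)$.

*Step 2: condition (13) holds.* Fix $k\in\{1,2\}$ and $t\ge2$, and let $U=X_k+\sqrt tZ$. Then $I(X_k;U)\le nP/(2t)$. The second moment of $Y_3-\mathbb E[X_k|U]/\sqrt2$ is at most $n(1+L)-\frac12(nP-m_k(t))$. The maximum entropy bound and the concavity of $\gamma$ give

$$
I_3\le I(X_k;U)+I(X_1,X_2,X_3;Y_3|U)\le\frac{nP}{2t}+n\gamma(L)-\frac{nP-m_k(t)}{4(1+L)}.
$$

By Step 1,

$$
nP-m_k(t)\le\frac{2(1+L)nP}{t}+o(n).
$$

Since $m_k(t)\le\operatorname{tr}\Sigma_k\le nP$, this proves (13). As $t$ is arbitrary, it also proves $\operatorname{tr}\Sigma_k=nP-o(n)$. With Lemma 3 we obtain

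$$
\operatorname{tr}\Sigma_0=nP-o(n),\qquad\Gamma(\Sigma_0)=n\beta\gamma(L)+o(n). \tag{14}
$$

*Step 3: the spectrum of $\Sigma_0$ has two levels.* Let $\sigma_l$ and $\tau_l$ be the ordered eigenvalues of $\Sigma_0$ and $\Sigma_0+\Sigma_3$. Then $\sigma_l\le\tau_l$ and $\sum_l\tau_l\le nL$. If $\ell$ is the tangent line to $\gamma$ at $L$, Step 1 gives

$$
\sum_l\big[\ell(\tau_l)-\gamma(\tau_l)\big]=o(n).
$$

The function $\ell-\gamma$ is convex and nonnegative, and it vanishes only at $L$. For each $\epsilon>0$ it is therefore at least a positive multiple of $x-L$ on $x\ge L+\epsilon$. It follows that $\sum_l(\sigma_l-L)^+\le\sum_l(\tau_l-L)^+=o(n)$.

Put $\sigma_l'=\min(\sigma_l,L)$. By (14),

$$
\sum_l\Big[\gamma(\sigma_l')-\frac{\sigma_l'}{L}\gamma(L)\Big]=o(n).
$$

The function $\gamma(x)-x\gamma(L)/L$ is continuous, zero at $0$ and $L$, and positive between them. So for fixed $\epsilon\in(0,L/2)$, only $o(n)$ of the $\sigma_l$ lie in $[\epsilon,L-\epsilon]$. By the trace bound, the number of $\sigma_l$ exceeding $\epsilon$ is at most

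$$
r=\frac{nP}{L-\epsilon}+o(n).
$$

*Step 4: the bound at receiver 1.* Since $|b|\ge1$,

$$
2n\beta\gamma(L)-o(n)\le I(X_1;Y_1)+I(X_2;bX_2+Z_1)=I(X_1,X_2;Y_1)\le\Gamma(\Sigma_1+b^2\Sigma_2).
$$

The matrix $\Sigma_1+b^2\Sigma_2$ has trace at most $(1+b^2)nP$. It is dominated by $2b^2\Sigma_0$, so at most $r$ of its eigenvalues exceed $2b^2\epsilon$. Using the concavity of $\gamma$ and the fact that $r\gamma(x/r)$ increases with $r$,

$$
\Gamma(\Sigma_1+b^2\Sigma_2)\le n\gamma(2b^2\epsilon)+r\,\gamma\Big(\frac{(1+b^2)nP}{r}\Big).
$$

Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$. We obtain $2\gamma(L)\le\gamma((1+b^2)L)$, which is equivalent to $b^2\ge1+L$. $\blacksquare$

Users 1 and 2 do not hear transmitter 3. Nevertheless, for any fixed $P$ and $|b|\ge1$, the link between them reduces the capacity region once $P_3$ is large enough. The squared gain beyond which the link is always removable lies between $1+L$ and $6+4L$, so (4) is tight here within a factor of six.

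## V. Conclusion

Every cross link of a real scalar GIC can be removed without changing the capacity region once its gain passes the finite threshold (4). For MGICs satisfying (11), this extends the equivalence with the ZGIC from Gaussian HK regions to capacity regions. The three-user example shows that the water levels in (4) cannot in general be replaced by the average powers.

We have not determined the capacity region of the ZGIC or the best constant in (4), which lies between 1 and 2. Nor do the results decide whether the equivalence holds for all MGICs with $ab>1$ that violate (11).

## Appendix

We prove Lemma 3. The method, projection of score functions followed by a Hermite expansion, goes back to work on the entropic central limit theorem [22].

The score of a random vector is the gradient of its log-density evaluated at the vector. It has zero mean, and its covariance is the Fisher information matrix $J(\cdot)$. For $k=0,1,2$, let $J_k(s)=J(X_k+\sqrt sZ)$ and $j_k=\operatorname{tr}J_k$. Put $j=(j_1+j_2)/2$. We use the following standard facts [20], [23], [24].

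* The de Bruijn, Tweedie and Cramér-Rao relations give

$$
F_k=\frac12\int_1^\infty\Big(\frac ns-j_k(s)\Big)ds,\qquad m_k(s)=ns-s^2j_k(s),\qquad(\Sigma_k+s\mathbf I)^{-1}\preceq J_k(s)\preceq\frac{\mathbf I}{s}.
$$

* For independent $A,B$ with smooth densities and finite Fisher information, the score of $A+B$ is the conditional expectation, given $A+B$, of the score of either summand. Also $J(A+B)^{-1}\succeq J(A)^{-1}+J(B)^{-1}$.

In particular, each $j_k$ is nonincreasing, $j\ge j_0$, and $\int_1^\infty(j-j_0)\,ds=2\delta$.

**A one-step inequality.** Fix $s\ge1$ and $\eta>0$, and define

$$
e(s)=j(s)+j(s+\eta)-2j_0(s+\eta/2).
$$

We claim that, for $k=1,2$,

$$
j_k(s)-j_k(s+\eta)\le\eta\operatorname{tr}\big[J_k(s+\eta)^2\big]+\eta^2n+4e(s). \tag{15}
$$

Let $W_k=X_k+\sqrt sZ_k$, with independent $Z_1,Z_2$. Let $\rho_k$ and $\rho_k^+$ be the scores of $W_k$ and $W_k+\sqrt\eta G$, where the same $G$ is used for both values of $k$. Put $\xi_k=\rho_k^+-\rho_k$. By the projection property, the left side of (15) is $\mathbb E|\xi_k|^2$.

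Let $\rho$ be the score of $T=(W_1+W_2+\sqrt\eta G)/\sqrt2$. It is the conditional expectation given $T$ of both $(\rho_1^++\rho_2)/\sqrt2$ and $(\rho_1+\rho_2^+)/\sqrt2$. Hence

$$
\mathbb E\Big|\frac{\rho_1^++\rho_2}{\sqrt2}-\rho\Big|^2+\mathbb E\Big|\frac{\rho_1+\rho_2^+}{\sqrt2}-\rho\Big|^2=e(s).
$$

The two vectors in this display differ by $(\xi_1-\xi_2)/\sqrt2$, so $\mathbb E|\xi_1-\xi_2|^2\le4e(s)$.

Let $\psi_k=\mathbb E[\xi_k|G]=\mathbb E[\rho_k^+|G]$. Since $\xi_1$ and $\xi_2$ are independent given $G$, we have $\mathbb E|\xi_k-\psi_k|^2\le\mathbb E|\xi_1-\xi_2|^2$. Thus

$$
\mathbb E|\xi_k|^2\le\mathbb E|\psi_k|^2+4e(s). \tag{16}
$$

To bound $\psi_k$, let $N=(\sqrt sZ_k+\sqrt\eta G)/\sqrt{s+\eta}$ and $\phi(N)=\mathbb E[\rho_k^+|N]$. The score $\rho_k^+$ is a function of $(X_k,N)$, and $X_k$ is independent of $(N,G)$. Hence $\psi_k=\mathbb E[\phi(N)|G]$. This conditional expectation multiplies the Hermite component of degree $d$ by $\omega^d$, where $\omega^2=\eta/(s+\eta)\le\eta$.

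The component of degree zero vanishes. Since $\rho_k^+=-\mathbb E[N\,|\,W_k+\sqrt\eta G]/\sqrt{s+\eta}$, we have

$$
\mathbb E[\phi(N)N^{\mathsf T}]=-\sqrt{s+\eta}\,J_k(s+\eta).
$$

So degree one contributes $\eta\operatorname{tr}[J_k(s+\eta)^2]$ to $\mathbb E|\psi_k|^2$. The higher degrees contribute at most $\omega^4\,\mathbb E|\phi(N)|^2\le\eta^2n$. Together with (16), this proves (15).

**Comparison with a Gaussian vector.** Fix $t\ge2$. Let $\epsilon$ be the reciprocal of a positive integer, and set $\eta=\epsilon^2$. Split $[1,1+\epsilon]$ into $1/\epsilon$ intervals of length $\eta$. Since $j$ is nonincreasing and $0\le j\le n$ there, one of these intervals, $[s_0,s_0+\eta]$, satisfies

$$
j(s_0)-j(s_0+\eta)\le\epsilon n. \tag{17}
$$

Define $M_k=J_k(s_0)^{-1}-s_0\mathbf I$ for $k=1,2$, and $M_0=(M_1+M_2)/2$. The facts above give

$$
0\preceq M_k\preceq\Sigma_k,\qquad J_k(s)\preceq(M_k+s\mathbf I)^{-1}\qquad(s\ge s_0,\ k=0,1,2). \tag{18}
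$$

Let $g_k(s)=\operatorname{tr}(M_k+s\mathbf I)^{-1}$ and $w_k=g_k-j_k$. By (18) and the monotonicity of eigenvalues, for $s\ge s_0$,

$$
\eta\operatorname{tr}\big[J_k(s+\eta)^2\big]\le\eta\operatorname{tr}\big[(M_k+(s+\eta)\mathbf I)^{-2}\big]\le g_k(s)-g_k(s+\eta).
$$

Thus (15) gives $w_k(s+\eta)-w_k(s)\le\eta^2n+4e(s)$ for $k=1,2$. Integrating over $[s_0,t]$,

$$
\int_t^{t+\eta}w_k\ \le\ \int_{s_0}^{s_0+\eta}w_k+(t-1)\eta^2n+4\int_{s_0}^te. \tag{19}
$$

We bound the three integrals in turn.

* Since $|g_k'|\le n$ and $j_k$ is nonincreasing, the left side of (19) is at least $\eta\,(w_k(t)-\eta n)$.
* On $[s_0,s_0+\eta]$ we have $g_k(s)\le g_k(s_0)=j_k(s_0)$. By (17), $w_k\le2\epsilon n$ there.
* With $u(s)=j(s)-j(s+\eta/2)\ge0$, we have $e(s)=u(s)-u(s+\eta/2)+2(j-j_0)(s+\eta/2)$. By (17),

$$
\int_{s_0}^te\ \le\ \int_{s_0}^{s_0+\eta/2}u+4\delta\ \le\ \frac{\eta\epsilon n}{2}+4\delta.
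$$

Substituting into (19) and dividing by $\eta$,

$$
w_k(t)\le(4\epsilon+t\epsilon^2)\,n+\frac{16\delta}{\epsilon^2},\qquad k=1,2. \tag{20}
$$

**End of the proof.** For $k=1,2$,

$$
m_k(t)=\operatorname{tr}\big[tM_k(M_k+t\mathbf I)^{-1}\big]+t^2w_k(t)\le\operatorname{tr}M_k+t^2w_k(t).
$$

Combining this with (13), (20) and $\delta=o(n)$,

$$
\operatorname{tr}(\Sigma_0-M_0)\le\Big[\frac ct+t^2(4\epsilon+t\epsilon^2)\Big]n+o(n). \tag{21}
$$

On the other hand, (18) gives

$$
F_0\ge\frac12\int_{s_0}^\infty\Big(\frac ns-g_0(s)\Big)ds=\Gamma(M_0/s_0).
$$

For $0\preceq A\preceq B$ we have $\Gamma(B)-\Gamma(A)\le\frac12\operatorname{tr}(B-A)$. Since $1\le s_0\le1+\epsilon$ and $\operatorname{tr}M_0\le nP$, it follows that

$$
0\le\Gamma(\Sigma_0)-F_0\le\tfrac12\operatorname{tr}(\Sigma_0-M_0)+\tfrac12\epsilon nP,
$$

where the left inequality is the maximum entropy bound. Insert (21) and divide by $n$. Letting $n\to\infty$, then $\epsilon\to0$, and then $t\to\infty$ proves the lemma. $\blacksquare$
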